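# Computational Limits of Risk Sensitive and Risk Neutral Filtering with Randomly Delayed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical filters for measurements that are randomly delayed by one step, and carry no time stamps, are approximations. This paper asks whether any efficient filter can stay close to the optimal one on all linear Gaussian systems. For the risk sensitive criterion the answer is negative at every latency probability $\alpha\in(0,1)$, unless NP = RP. For the mean square error at time $N$ there is a threshold. If $\min(\alpha,1-\alpha)=O(N^{-1/2})$, a polynomial number of Kalman filters comes within any fixed fraction of the prior variance of the optimum. If $\min(\alpha,1-\alpha)\ge N^{-1/2+\gamma}$ for some $\gamma>0$, and the learning with errors problem is hard, there are systems on which the optimal error tends to zero while no polynomial time filter does appreciably better than ignoring the data. If that problem is exponentially hard, a search over delay hypotheses is optimal up to a logarithmic factor in the exponent. The hard systems are stable and time invariant. They have one or two outputs, dimension $O(N)$ and a specially chosen initial covariance. For periodic systems, the gap in mean square error persists in steady state.

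## 1 Introduction

The Kalman filter (KF) is both optimal and cheap to compute. It keeps both properties when measurements are delayed at random, provided they are time stamped [15]. Without time stamps, the posterior density is a Gaussian mixture with exponentially many components. Ray, Liou and Shen [13] derived a linear minimum variance filter for one step random delays. Gaussian approximations [19] and particle filters [18] were developed later. The exact filter under timing uncertainty is commonly regarded as unrealizable [11]. However, a large mixture does not rule out a good approximation.

The risk sensitive criterion, an expected exponential of the accumulated squared error, is used to obtain robustness against modeling errors [1]. Without delays, it is minimized by the risk sensitive Kalman filter (RSKF) [16]. Tiwari and Bhaumik [17] extended this filter to one step random delays. They reached a closed form recursion by taking the predicted density of the measurement to be Gaussian. Their work leads to the question studied here: can such a recursion, or any other efficient filter, be guaranteed to approach the optimal cost?

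Hardness results are known for richer models. Lerner and Parr [9] proved that approximate inference in conditionally linear Gaussian networks is NP-hard, when both the effect of the discrete variables and the observed data are chosen adversarially. Cryptographic assumptions give hardness on typical data for learning Gaussian mixtures [2], for sparse regression [6], and for posterior sampling under a non-Gaussian prior [5]. In our problem the model is known, the state is Gaussian, and the data are generated by the model. The only non-Gaussian element is an independent coin that delays each sample by one step. We know of no earlier lower bound on the running time of general filters in this setting.

The contributions are as follows.

(i) Unless NP = RP, no polynomial time filter approximates the optimal risk sensitive cost, even within an exponential factor, on all systems with two outputs. This holds at every latency probability (Theorem 3).

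(ii) For the mean square error (MSE) at time $N$, the worst case computational cost is governed by $H=N\alpha(1-\alpha)h(\alpha)$, where $h$ is the binary entropy. A bank of $N^{O(1)}e^{10H}$ Kalman filters is within a fixed fraction of the prior variance of the optimum (Theorem 4). Conversely, on certain single output systems, any useful filter solves the learning with errors (LWE) problem in a dimension of order $H/\log H$ (Theorem 5). If LWE is hard, this places a threshold at $\alpha=N^{-1/2+o(1)}$ (Corollary 6).

(iii) Under the same assumption, the gap persists in steady state for periodic systems (Corollary 9).

Section 2 formulates the problem. Section 3 treats the risk sensitive criterion. Section 4 gives the upper and lower bounds for the MSE, and Section 5 proves the lower bound. Section 6 concludes the paper.

## 2 Filtering with randomly delayed measurements

Consider the system
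$$x_{k+1}=A_kx_k+w_k,\qquad z_k=C_kx_k+v_k,\qquad k\ge0, \tag{1}$$
where $x_0$, $w_k$ and $v_k$ are independent, centered and Gaussian, with covariances $\Sigma_0$, $Q_k$ and $R_k>0$. As in [13, 17], the estimator receives
$$y_k=(1-\beta_k)z_k+\beta_kz_{k-1},\qquad k\ge1. \tag{2}$$
The $\beta_k$ are independent Bernoulli variables with known mean $\alpha\in(0,1)$. They are independent of (1) and are not observed.

A filter computes $\hat x_k$ from $y_{1:k}$. Its logarithmic risk sensitive cost and its MSE are
$$J_N=\log\mathbb E\exp\Big(\mu_1\sum_{k=1}^{N-1}|x_k-\hat x_k|^2+\mu_2|x_N-\hat x_N|^2\Big),\qquad \mathrm{MSE}_N=\mathbb E|x_N-\hat x_N|^2, \tag{3}$$
with $\mu_1\ge0$ and $\mu_2>0$. The infima over all filters are denoted by $J_N^*$ and $\mathrm{MSE}_N^*$. Logarithms are natural.

When we speak of running time, a filter is a randomized algorithm that receives the system matrices and $\alpha$, and reads the measurements digit by digit. Time spent on offline design is included. Polynomial time means polynomial in $N$, the description length, and the length of the integer parts of the measurements.

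The proofs run a filter on simulated data. Since the measurement noise has a bounded density, $T$ digits of these data can be sampled to within total variation $2^{-N}$ in time polynomial in $N$ and $T$. This error affects none of the estimates below.

A family of systems indexed by $N$ is called *regular* if:

- the systems are time invariant and have dimension at most $4N+4$;
- $A$ is invertible with spectral radius below one, $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable;
- the entries of $A,C,Q,R,R^{-1},\Sigma_0$ are rational, with magnitude and bit length bounded by a polynomial in $N$.

### 2.1 Approach

Some delays are visible. Almost surely,
$$y_k=y_{k-1}\iff(\beta_{k-1},\beta_k)=(0,1), \tag{4}$$
and we call this event a *repeat*. Other delays are hidden. Call the pair of samples $(z_{k-1},z_k)$ *closed* if $\beta_{k-1}=1$ and $\beta_{k+1}=0$. Exactly one sample of a closed pair is received, namely $y_k$, and no repeat shows which one it is.

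Suppose the two samples of a pair carry the signals $u+g$ and $u$. The estimator then receives $u+\beta_kg$. Let many pairs share the same $g$, and let linear combinations of their $u$'s be measured afterwards. By subtraction, the estimator obtains $g$ times the same linear combinations of the hidden delays. Estimating the state can therefore be made to require solving linear equations in binary unknowns.

### 2.2 Realization of a Gaussian sequence

The following lemma lets us prescribe the signals freely.

**Lemma 1.** *Let $\zeta_0,\dots,\zeta_N\in\mathbb R^p$, $p\le2$, and $s\in\mathbb R$ be jointly Gaussian and centered, and let $0<\delta<1$. There is a time invariant system (1) with $Cx_k=\zeta_k$ for $0\le k\le N$ and*
$$x_k=x_k^\circ\quad(k<N),\qquad x_N=s\,\mathbf e+x_N^\circ .$$
*Here $\mathbf e$ is a coordinate vector orthogonal to every $x_k^\circ$, and*
$$\mathbb E|x_k^\circ|^2\le\delta^2\Big(\mathbb Es^2+\sum_j\mathbb E|\zeta_j|^2+pN\Big). \tag{5}$$
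*The systems are regular if $1/\delta$ and the entries of $R$, $R^{-1}$ and the covariance of $(\zeta,s)$ are rational with polynomial magnitude and bit length.*

**Proof.** Take a register with cells $0,\dots,2N+1$, each in $\mathbb R^p$. Initially, cell $j\le N$ holds $\zeta_j$, the first entry of cell $2N+1$ holds $s$, and all other entries are zero. At each step, cell $j\le2N$ takes the content of cell $j+1$. Cell $2N+1$ takes half the content of cell $0$, plus standard Gaussian noise.

The state is the register with every cell except cell $N+1$ multiplied by $\delta$, and $C$ reads cell $0$ of the register. Then $A^{2N+2}=I/2$, and controllability and observability follow from the shift structure. Cell $0$ holds $\zeta_k$ at time $k\le N$. Cell $N+1$ is zero before time $N$ and holds $s$ at time $N$. Summing the variances of the other cells gives (5). ∎

## 3 Risk sensitive filtering is NP-hard

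Let $M\in\{0,1\}^{m\times F}$ and $t\in\{0,1\}^m$. Deciding whether $Mb=t$ has a solution $b\in\{0,1\}^F$ is NP-complete, since it contains the exact cover problem [8]. Call $(M,t)$ *rigid* if all its solutions have the same first entry.

For $G=(g,s)\in\mathbb R^2$ and $b\in\{0,1\}^F$, put $\rho=Mb-t$ and
$$\Phi(G,b)=\big(g,\ s+b_1g,\ \rho_1G,\dots,\rho_mG\big). \tag{6}$$

**Lemma 2.** *If $(M,t)$ is rigid, then for all $(G,b)$ and $(\tilde G,\tilde b)$,*
$$|s-\tilde s|\le(2F+4)\,|\Phi(G,b)-\Phi(\tilde G,\tilde b)|.$$

**Proof.** Let $\Delta$ be the distance on the right. Then $|g-\tilde g|\le\Delta$. The entries of $\rho$ and $\tilde\rho$ are integers of magnitude at most $F$. There are three cases.

If $\rho_i\ne\tilde\rho_i$ for some $i$, then
$$|g|\le|(\rho_i-\tilde\rho_i)g|\le|\rho_ig-\tilde\rho_i\tilde g|+F|g-\tilde g|\le(F+1)\Delta.$$
The second entry of (6) gives $|s-\tilde s|\le\Delta+|g|+|\tilde g|\le(2F+4)\Delta$.

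If $\rho=\tilde\rho$ and some $\rho_i\ne0$, then $|s-\tilde s|\le|\rho_i(s-\tilde s)|\le\Delta$.

If $\rho=\tilde\rho=0$, rigidity gives $b_1=\tilde b_1$, and so $|s-\tilde s|\le2\Delta$. ∎

**Theorem 3.** *Fix $\mu_1\ge0$, $\mu_2>0$ and an integer $c\ge1$. Let $\alpha=\alpha_N\in(0,1)$ be rational and computable in time polynomial in $N$. There is a regular family of two output systems, all with $J_N^*\le N^{-c}$, with the following property. If a polynomial time filter attains $J_N\le2^{N^c}$ on every member of the family, then* NP = RP.

**Proof.** *Step 1: the system.* Given $(M,t)$, take a large multiple $N$ of three with $N\ge3(F+m+1)$. Let $G=(g,s)$ and $U_1,\dots,U_F$ be independent $\mathcal N(0,N^2I_2)$ vectors, and let $u_1$ be the first entry of $U_1$. Set
$$\zeta_{3j-2}=U_j+G,\qquad\zeta_{3j-1}=U_j,\qquad1\le j\le F.$$
For $1\le i\le m+1$, set $\zeta_{3(F+i)-2}=\zeta_{3(F+i)-1}=W_i$, where
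$$W_i=\sum_jM_{ij}U_j+t_iG\quad(i\le m),\qquad W_{m+1}=(g,\ s-u_1).$$
All other $\zeta_k$ are zero. Apply Lemma 1 with $R=\delta^2I$, where $1/\delta$ is a sufficiently large fixed power of $N$. The family consists of the systems obtained from rigid pairs.

*Step 2: the optimal cost is small.* Put $b_j=\beta_{3j-1}$. Apart from measurement noise, $y_{3j-1}=U_j+b_jG$ for $j\le F$, and $y_{3(F+i)-1}=W_i$. This holds for every delay sequence. Moreover,
$$\sum_jM_{ij}(U_j+b_jG)-W_i=\rho_iG,\qquad(s-u_1)+(u_1+b_1g)=s+b_1g.$$
Hence a fixed linear function of the data equals $\Phi(G,b)+\eta$, where $|\eta|^2\le N^{O(1)}\sum_{k\le N}|v_k|^2$.

Choose $(\tilde G,\tilde b)$ so that $\Phi(\tilde G,\tilde b)$ is nearest to this vector. By Lemma 2, $|s-\tilde s|\le(4F+8)|\eta|$. Use the estimates $\hat x_k=0$ for $k<N$ and $\hat x_N=\tilde s\,\mathbf e$.

The exponent in (3) is then bounded by a nonnegative quadratic form $\Theta$ in the Gaussian variables, which does not depend on the delays. By (5), $\mathbb E\Theta\le N^{O(1)}\delta^2$. Diagonalizing the form shows that $\log\mathbb Ee^\Theta\le2\mathbb E\Theta$ whenever $\mathbb E\Theta\le1/4$. Thus $J_N^*\le N^{-c}$ for our choice of $\delta$.

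*Step 3: a filter reveals the first bit.* Suppose that $(M,t)$ is rigid and has a solution $b^*$. Put $\tau=2^{N^c}$ and suppose that a filter has $J_N\le\tau$. Define a law $\mathbb P'$ by making two changes to the true law $\mathbb P$:

- The delays are fixed at $(\beta_{3j-2},\beta_{3j-1},\beta_{3j})=(1,b_j^*,0)$, with $b_j^*=0$ for $j>F$.
- The vector $(G,U)$ is Gaussian with covariance $4^{-N}I$ and mean $G^*=(\tau,-\tau b_1^*)$, $U_j^*=-b_j^*G^*$.

The mean has squared length at most $N\tau^2$. Also, $\log(1/\alpha)$ and $\log(1/(1-\alpha))$ are polynomially bounded. The relative entropy therefore satisfies $D(\mathbb P'\|\mathbb P)\le\tau^2/(2N)+N^{O(1)}$.

Let $\hat s=\mathbf e^\top\hat x_N$. The inequality $\mathbb E'X\le\log\mathbb Ee^X+D(\mathbb P'\|\mathbb P)$, which underlies the robustness of risk sensitive filters [1], gives
$$\mu_2\,\mathbb E'(s-\hat s)^2\le\tau+\frac{\tau^2}{2N}+N^{O(1)}=o(\tau^2).$$
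Hence, with $\mathbb P'$-probability tending to one, $b_1^*$ is the integer nearest to $-\hat s/\tau$.

The data under $\mathbb P'$ can be simulated without knowing $b^*$. Replacing $(G,U)$ by its mean changes their law by at most $N^{O(1)}2^{-N}/\delta=o(1)$ in total variation. At the mean,
$$U_j^*+b_j^*G^*=0,\qquad W_i=0\quad(i\le m),\qquad W_{m+1}=(\tau,0).$$
The data then consist of measurement noise, with repeats at times $4,7,10,\dots$, and with $(\tau,0)$ added at one known time. This law does not involve $b^*$. Running the filter on it, and taking a majority over repeated runs, finds $b_1^*$ with error probability at most $1/(4F)$.

*Step 4: solving an arbitrary instance.* We use the self-reduction for promise problems from [3]. Apply Step 3 to any $(M,t)$, stopping the filter at its time bound. Fix $b_1$ to the answer and remove that variable. Reject if the new right hand side has a negative entry, and otherwise continue.

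If the current instance is solvable and rigid, the answer is correct with high probability. If it is solvable and not rigid, either answer leaves a solvable instance. Keeping the error probability of each round below $1/(4F)$, for the original $F$, we find a solution of a solvable instance with probability at least $3/4$. The solution can be checked, so NP = RP. ∎

**Remark 1.** With time stamps, the RSKF attains a cost of at most $J_N^*$ in polynomial time. Without them, Theorem 3 applies even when $\alpha=2^{-N}$, because the exponential cost forces a filter to handle rare delay sequences correctly.

**Remark 2.** In [17] the cost is minimized one step at a time. For $\mu_1=0$ this is the same as minimizing $J_N$. Thus, unless NP = RP, the Gaussian assumption used there cannot be replaced by an efficient computation that is nearly optimal for all systems.

## 4 The computational threshold for risk neutral filtering

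Put
$$\bar\alpha=\min(\alpha,1-\alpha),\qquad\kappa=\bar\alpha^2N,\qquad H=N\alpha(1-\alpha)h(\alpha),$$
where $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. About $N\alpha(1-\alpha)$ pairs are closed, and each hides a delay of entropy $h(\alpha)$. Elementary bounds on $h$ give
$$\max\Big\{\kappa\log2,\ \frac\kappa2\log\frac1{\bar\alpha}\Big\}\le H\le\kappa\log\frac e{\bar\alpha}. \tag{7}$$
Treating the cases $\bar\alpha\le N^{-1/4}$ and $\bar\alpha>N^{-1/4}$ separately, we also get
$$H\ge\tfrac18\min\{\kappa\log N,\ \sqrt N\}. \tag{8}$$

### 4.1 A bank of Kalman filters

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For every system (1), every $\alpha$ and every $N\ge2$, a filter that runs at most $N^Ke^{10H}$ Kalman filters attains*
$$\mathrm{MSE}_N\le\mathrm{MSE}_N^*+\varepsilon\,\mathbb E|x_N|^2.$$

**Proof.** See Appendix A. ∎

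### 4.2 A lower bound for all filters

We use the following form of the LWE problem. Let $q$ be a prime with $n^{20}\le q\le n^{21}$, and let $m\le9n$. Let $B\in\mathbb Z_q^{m\times n}$ and $\mathbf s\in\mathbb Z_q^n$ be uniform. Let $\mathbf z$ have independent $\mathcal N(0,n)$ entries rounded to integers.

A test receives $(B,f)$, where $f$ is either $B\mathbf s+\mathbf z \bmod q$ or an independent uniform vector. Its *advantage* is the difference between its acceptance probabilities in the two cases. We consider two assumptions on tests implemented by circuits.

**(L1)** Tests of polynomial size have advantage $n^{-\omega(1)}$.

**(L2)** For some $c>0$ and all large $n$, tests of size $e^{cn}$ have advantage at most $e^{-cn}$.

Regev [14] proved that a test violating (L1) yields an efficient quantum algorithm that approximates the length of the shortest vector of every $n$-dimensional lattice within a polynomial factor. Assumption (L2) is stronger and agrees with the best known algorithms. The next theorem is a reduction and uses neither assumption.

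**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Fix an integer $r\ge1$. Let $\alpha=\alpha_N$ be rational with polynomial bit length, suppose that $\kappa\to\infty$, and put $\varepsilon=\max\{N^{-r},e^{-c_0\kappa}\}$. For all large $N$ there is a regular single output system, with a randomly chosen $\Sigma_0$, such that $1\le\mathbb E|x_N|^2\le1+\varepsilon$ and the following hold. The errors are averaged over the choice of $\Sigma_0$, which is known to the filter.*

*(a) $\mathrm{MSE}_N^*\le\varepsilon$.*

*(b) Any filter with running time $T$ and $\mathrm{MSE}_N\le1-\varepsilon$ yields an LWE test in dimension $n=\Theta(H/\log H)$, with size $(TN)^{O(1)}$ and advantage at least $\varepsilon^2/(100N)$.*

The proof is given in Section 5. The bound $T$ is needed only on data of magnitude below $2^N$.

**Corollary 6.**

*(i) If $\bar\alpha=O(N^{-1/2})$, the bank in Theorem 4 has polynomial size for each fixed tolerance.*

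*(ii) Assume (L1), and let $\bar\alpha\ge N^{-1/2+\gamma}$ for some $\gamma>0$. On the systems of Theorem 5, every polynomial time filter satisfies, for all large $N$,*
$$\mathrm{MSE}_N>1-N^{-r},\qquad\text{although}\qquad\mathrm{MSE}_N^*\le N^{-r}.$$

*(iii) Assume (L2), and let $\kappa/\log\log N\to\infty$. On these systems, attaining $\mathrm{MSE}_N\le1-\varepsilon$ takes time $\exp(\Omega(H/\log H))$.*

**Proof.** In case (i), (7) gives $H=O(\log N)$. In case (ii), $\varepsilon=N^{-r}$ and $n\ge N^\gamma$ for large $N$, so the test in Theorem 5 would violate (L1). In case (iii), (8) gives $n/\log N\to\infty$. The advantage of the test then exceeds $e^{-cn}$, and (L2) forces $(TN)^{O(1)}\ge e^{cn}$. ∎

**Remark 3.** Part (ii) includes every fixed rational $\alpha\in(0,1)$. The KF with time stamps has more information than the optimal filter without them, so its error is also at most $N^{-r}$. On these systems, time stamps hardly change the best possible error, but they decide whether it can be reached efficiently.

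## 5 Construction of the hard systems

Throughout this section $N$ is large, and a quantity is called *negligible* if it is $O(\varepsilon^6)$. By (8), $e^{-cH}$ decays faster than every power of $N$ for each $c>0$.

### 5.1 The system

Choose a prime $q\in[H^{20},2H^{20}]$ and set
$$F=\lfloor N/4\rfloor,\qquad m=\Big\lceil\frac{0.4H}{\log q}\Big\rceil,\qquad n=\Big\lfloor\frac{0.05H}{\log q}\Big\rfloor,\qquad\lambda=N^{6r+30}. \tag{9}$$
Then $(n,q,m)$ are admissible LWE parameters, $m=o(N)$, and $qN^2\le\lambda$.

Draw $M$ uniformly from $\{0,\dots,q-1\}^{m\times F}$. Independently, draw $a^*\in[0,2]^F$ with independent entries, each the sum of two independent uniform variables on $[0,1]$. Let $a$ be $a^*$ rounded down to multiples of $2^{-N}$. The pair $(M,a)$ specifies the system.

Take independent variables
$$s,\xi\sim\mathcal N(0,1),\qquad g\sim\mathcal N(0,\lambda^{12}),\qquad u\sim\mathcal N(0,\lambda^{16}I_F).$$
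Pair $i$ consists of the samples at times $2i-1$ and $2i$. For the first $F$ pairs, set
$$\zeta_{2i-1}=u_i+g,\qquad\zeta_{2i}=u_i. \tag{10}$$
The next $m+2$ pairs carry, in order, the entries of
$$g,\qquad Mu,\qquad\chi=a^\top u+\lambda^2s+\xi, \tag{11}$$
with the same value in both samples of a pair. All other $\zeta_k$ are zero, including $\zeta_0$ and $\zeta_N$.

Apply Lemma 1 with $R=1$ and $\delta=\lambda^{-10}$. The system is regular, and $\mathbb E|x_N^\circ|^2$ is negligible by (5). It remains to study the estimation of $s$.

Put $b_i=\beta_{2i}$ for $i\le F$, and let $\mathcal I\subset\{1,\dots,F\}$ be the set of closed pairs. This set depends only on the delays at odd times. For $i\in\mathcal I$, put $d_i=b_i$ if $\alpha\le1/2$, and $d_i=1-b_i$ otherwise. Given all other delays, the $d_i$ are independent Bernoulli variables with mean $\bar\alpha$. We write $M_{\mathcal I}$ for the columns of $M$ indexed by $\mathcal I$.

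Let $\mathcal D$ be the set of vectors in $\{0,1\}^{\mathcal I}$ whose number of ones is within 5% of $\bar\alpha|\mathcal I|$. Call the delays *typical* if $|\mathcal I|$ is within 5% of $\alpha(1-\alpha)F$ and $d\in\mathcal D$.

The events $\{i\in\mathcal I\}$ are independent over even $i$, and also over odd $i$. Chernoff bounds therefore show that the delays are atypical with probability $O(e^{-6c_0\kappa})$, for an absolute constant $c_0>0$. This fixes $c_0$ and makes that probability negligible.

For a vector in $\mathcal D$, the number of zeros is also within 5% of its mean. Its negative log probability is thus within 5% of $|\mathcal I|h(\alpha)$. For typical $|\mathcal I|$ and every $d'\in\mathcal D$, this gives
$$e^{-0.3H}\le\mathbb P(d=d'\mid\mathcal I)\le e^{-0.2H},\qquad\sum_id_i'\le H. \tag{12}$$
The last bound uses $\bar\alpha\le h(\alpha)$. In particular, $|\mathcal D|\le e^{0.3H}$.

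Finally, except with negligible probability,
$$\lambda^5\le|g|\le N\lambda^6,\qquad|s|,\ |\xi|,\ |v_0|,\dots,|v_N|\le N. \tag{13}$$

### 5.2 Error of the optimal filter

**Lemma 7.** *There is an estimate of $s$ from $(M,a,y_{1:N})$ with mean square error $O(\varepsilon^2)$.*

**Proof.** We recover the delays and then $s$. Assume (13) and that the delays are typical.

*Delays at odd times.* The measurement $y_{2i}$ always comes from pair $i$. For $i\le F$, the two samples of pair $i$ differ by at most $2N\lambda^6$. The difference between one of them and an adjacent sample outside the pair is Gaussian with standard deviation at least $\lambda^8$. All these differences exceed $2N\lambda^6$ in magnitude, except with probability $O(N^2\lambda^{-2})$. Comparing $y_{2i\pm1}$ with $y_{2i}$ therefore gives $\beta_1,\beta_3,\dots,\beta_{2F+1}$, and hence $\mathcal I$.

*Pairs that are not closed.* Here $\beta_{2i-1}=0$ or $\beta_{2i+1}=1$. In either case (4) determines $b_i$.

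*Closed pairs.* Put $\bar y=(y_2,y_4,\dots,y_{2F})$. Let $\hat g$, $\hat\phi$ and $\hat\chi$ be the measurements of the three quantities in (11) received at even times. Entrywise,
$$\bar y=u+gb+O(N),\qquad M\bar y-\hat\phi=\hat g\,Mb+O(qN^2).$$
Since $|\hat g|\ge\lambda^5/2$, dividing by $\hat g$ and rounding gives the integer vector $Mb$ exactly. This determines $M_{\mathcal I}d$.

For each $d'\ne d$, the probability over $M$ that $M_{\mathcal I}d'=M_{\mathcal I}d$ is at most $q^{-m}\le e^{-0.4H}$. A search through $\mathcal D$ thus identifies $d$, except with probability $e^{-0.1H}$.

*The state.* With $b$ known,
$$\hat s=\lambda^{-2}\big(\hat\chi-a^\top(\bar y-\hat gb)\big)=s+O(N^2\lambda^{-2}).$$
Clip $\hat s$ to $[-1/\varepsilon,1/\varepsilon]$, and output zero if the procedure gives no answer. When the procedure succeeds, the contribution to the mean square error is $O(\varepsilon^2)$, since $\mathbb E[s^2;|s|>1/\varepsilon]\le3\varepsilon^2$. Failure has a probability $\eta=O(\varepsilon^6)$ and contributes at most $2\sqrt{3\eta}+2\eta/\varepsilon^2=O(\varepsilon^3)$. ∎

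### 5.3 Error of an efficient filter

We now replace $M$ by a matrix for which $M_{\mathcal I}d$ no longer determines $d$. This is the lossiness technique of [12, 4, 10]. Call $M$ *lossy* if it is drawn as
$$M=BS+Z\bmod q,$$
where $B\in\mathbb Z_q^{m\times n}$ and $S\in\mathbb Z_q^{n\times F}$ are uniform, and $Z$ has independent rounded $\mathcal N(0,n)$ entries. The entries of $M$ are again taken in $\{0,\dots,q-1\}$.

**Lemma 8.** *For lossy $M$, the law of $(s,M,a,y_{1:N})$ is within negligible total variation of a law under which $s$ is $\mathcal N(0,1)$ and independent of $(M,a,y_{1:N})$.*

**Proof.** *Step 1: what the data contain.* Replace $u$ by $\tilde u-gb$, where $\tilde u\sim\mathcal N(0,\lambda^{16}I)$ is independent of everything else. This shifts a Gaussian mean and costs at most $\sqrt F\,\mathbb E|g|/\lambda^8$ in total variation, which is negligible.

A closed pair now contributes only $y_{2i}=\tilde u_i+v_{2i-b_i}$. In each closed pair with $b_i=1$, interchange the names of $v_{2i-1}$ and $v_{2i}$. The renamed noises remain independent of each other and of the delays.

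Let $V$ consist of $g$, $\tilde u$, the renamed noises, and all delays other than $b_i$, $i\in\mathcal I$. By (10) and (11), the data are a function of
$$M,\quad a,\quad V,\quad M_{\mathcal I}d,\quad X=\lambda^2s+\xi\pm g\,a_{\mathcal I}^\top d, \tag{14}$$
where the sign depends only on whether $\alpha\le1/2$. Because of the noise $\xi$, replacing $a$ by $a^*$ in $X$ costs at most $N2^{-N}\mathbb E|g|$. We make this replacement.

*Step 2: $d$ remains uncertain.* Fix $B$, $S$, $Z$ and $V$. Except with negligible probability, $|\mathcal I|$ is typical and all entries of $Z$ have magnitude at most $H$. The latter holds because $n\le H$.

For $d\in\mathcal D$, the integer vector $M_{\mathcal I}d$ is determined by
$$S_{\mathcal I}d\bmod q,\qquad Z_{\mathcal I}d\in[-H^2,H^2]^m,\qquad\lfloor M_{\mathcal I}d/q\rfloor\in[0,H]^m.$$
By (9), the number of its possible values is at most
$$q^nH^{4m}\le e^{0.05H}\,e^{0.08H}H^4\le e^{0.14H}.$$

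Discard the values $\phi$ for which $\mathbb P(d\in\mathcal D,\ M_{\mathcal I}d=\phi)<e^{-0.17H}$. Together they have probability at most $e^{-0.03H}$. For every other $\phi$, condition on $d\in\mathcal D$ and $M_{\mathcal I}d=\phi$. By (12), each value of $d$ then has conditional probability at most $p=e^{-0.03H}$.

*Step 3: this uncertainty hides $s$.* Condition also on $s$, with $s$ and $g$ in the ranges (13). The variables $a^*$, $\xi$ and $d$ are still independent. Apply Lemma 10 of Appendix B with $\Delta=\lambda^2s$. Deleting the term $\lambda^2s$ from $X$ changes the conditional law of $(a^*,X)$ by at most
$$\big(4N^2\lambda^{-3}+2N^2\lambda^6e^{-0.03H}\big)^{1/2}+\mathbb P(|\xi|>N),$$
which is negligible. After this deletion, the quantities in (14) are jointly independent of $s$. ∎

**Proof of Theorem 5.** Part (a) follows from Lemma 7 and (5).

For part (b), put $\hat s=\mathbf e^\top\hat x_N$, so that $\mathbb E(s-\hat s)^2\le1-\varepsilon$. Let $[\,\cdot\,]$ denote clipping to $[-L,L]$, where $L^2=6/\varepsilon$.

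Given a matrix $M$, perform the following test. Draw $a$, build the system, simulate $s$ and the data, and run the filter for time $T$. Accept with probability $([s]-[\hat s])^2/(4L^2)$. The data exceed $2^N$ in magnitude only with negligible probability.

Clipping does not increase distances. Hence a uniform $M$ is accepted with probability at most $(1-\varepsilon)/(4L^2)+O(\varepsilon^6)$.

If $\hat s$ is independent of $s$, then
$$\mathbb E([s]-[\hat s])^2\ge\mathbb E\big([s]^2\big)\ge1-3/L^2=1-\varepsilon/2.$$
By Lemma 8, a lossy $M$ is therefore accepted with probability at least $(1-\varepsilon/2)/(4L^2)-O(\varepsilon^6)$. The two acceptance probabilities differ by at least $\varepsilon^2/48-O(\varepsilon^6)\ge\varepsilon^2/100$.

Finally, let $(B,f)$ be an LWE instance, and choose $j$ uniformly from $\{1,\dots,F\}$. Generate the columns of $M$ before column $j$ as independent LWE vectors with matrix $B$. Put $f$ in column $j$, and make the later columns uniform. Apply the test to this $M$. The differences in acceptance probability telescope over $j$, so the advantage is at least $\varepsilon^2/(100F)$. ∎

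### 5.4 Steady state

**Corollary 9.** *Assume (L1), and let $r$ and $\alpha$ be as in Corollary 6(ii). There are randomly chosen, stable, $N$-periodic single output systems, with dimension $N+2$ and polynomially bounded entries, such that for all large $N$ and every $k\ge N$,*
$$1\le\mathbb E|x_k|^2\le1+N^{-r},\qquad\mathrm{MSE}_k^*\le N^{-r}.$$
*For every polynomial time filter, every fixed $K$ and all large $N$, we have $\mathrm{MSE}_k>1-N^{-r}$ at every time $k\in[N,N^K]$. The errors are averaged over the choice of the system.*

**Proof.** Draw $(M,a)$ as before. Let the state consist of $\delta(\zeta_0,\dots,\zeta_{N-1},s)$ and one further coordinate. At each multiple of $N$, copy the old $s$, without the factor $\delta$, into that coordinate. At the same step, let the process noise load an independent copy of $(\zeta,s)$. Hold the state constant at all other times, and let $C_k$ read $\zeta_{k\bmod N}$. The transition matrix over two periods is zero, so the system is stable.

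At any time $k\ge N$, the state equals the $s$ of the last completed period, up to a part with negligible variance. Lemma 7 applies to that period. Lemma 8 also applies, once the Gaussian variables, noises and delays of all other periods are added to $V$. The test above, run up to time $k$, then has polynomial size. A filter with $\mathrm{MSE}_k\le1-N^{-r}$ for infinitely many $N$ would therefore violate (L1). ∎

**Remark 4.** The lower bounds concern specially constructed systems whose dimension grows with $N$. They do not preclude good filters for a particular low order plant, or filters designed with unlimited offline computation. They also leave open the steady state of a time invariant system, since Theorems 3 and 5 use a nonstationary initial covariance and Corollary 9 uses periodic matrices.

## 6 Conclusion

This paper has studied the worst case cost of computing a nearly optimal estimate from one step randomly delayed measurements without time stamps. Under the risk sensitive criterion, the problem is NP-hard under randomized reductions at every latency probability. Under the mean square criterion, a bank of $N^{O(1)}e^{10H}$ Kalman filters comes within a fixed fraction of the prior variance of the optimum. If LWE is hard, polynomial time filtering breaks down when $\min(\alpha,1-\alpha)$ exceeds $N^{-1/2}$ by a polynomial factor. If LWE is exponentially hard, the exponent $H$ is correct up to a logarithm. Under these assumptions, a guarantee of near optimality for any efficient filter must restrict either the system or, in the mean square case, the latency probability. Attaching one bit to each sample, the parity of its sampling time, reveals the delays and removes both obstructions.

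## Appendix A: Proof of Theorem 4

Assume that $\alpha\le1/2$. For $\alpha>1/2$, apply the same count to the sequence $1-\beta_{N+1-k}$.

Cut $\{1,\dots,N\}$ immediately before each repeat, and let $\nu$ be the number of segments. By (4), the delays on each segment consist of a run of ones followed by a run of zeros. Every segment after the first begins with a one. Given the repeats, $\beta$ is therefore determined by the number of ones in each segment other than these forced ones. These are $\nu$ nonnegative integers with sum
$$\sigma=\beta_1+\sum_{k=2}^N\beta_{k-1}\beta_k.$$

A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\mathbb P(X>2\mathbb EX+\ell)\le e^{-\ell}$. Apply this to $\sum_k\beta_k\ge\nu-1$, and separately to the even and the odd terms of the sum in $\sigma$. For an integer $\ell\ge1$, the event
$$\mathcal G=\{\nu\le2\alpha N+\ell+1,\ \ \sigma\le2\kappa+2\ell+1\}$$
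then has probability at least $1-3e^{-\ell}$.

Put $j=\lfloor2\kappa\rfloor$. The number of delay sequences in $\mathcal G$ with the observed repeats is at most
$$\binom{\nu+j+2\ell+1}{\nu}\le(N+1)^{2\ell+1}\binom{\nu+j}{j}\le(N+1)^{2\ell+1}\alpha^{-j}(1-\alpha)^{-\nu}.$$
Here $(1-\alpha)^{-\nu}\le e^{2\alpha\nu}\le e^{4\kappa+\ell+1}$. By (7), $2\kappa\log(1/\alpha)+4\kappa\le10H$. The count is thus at most $N^Ke^{10H}$, with $K$ depending only on $\ell$.

Run one KF for each such sequence, using the distinct received samples. Weight each estimate by the prior probability of its sequence times its Gaussian likelihood, and normalize. The result is $\tilde x=\mathbb E[x_N\mid y_{1:N},\mathcal G]$. If there is no such sequence, put $\tilde x=0$. By the optimality of conditional expectation,
$$\mathbb E\big[|x_N-\tilde x|^2;\mathcal G\big]\le\mathrm{MSE}_N^*.$$

Let $P=\mathbb E|x_N|^2$, and let $\hat x_N$ be the projection of $\tilde x$ onto the ball of radius $\ell\sqrt P$. The projection does not increase the error when $x_N$ lies in this ball. Gaussian moment bounds give $\mathbb E|x_N|^4\le3P^2$ and $\mathbb P(|x_N|>\ell\sqrt P)\le105\,\ell^{-8}$. Applying the Cauchy–Schwarz inequality to the remaining event, we obtain
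$$\mathrm{MSE}_N\le\mathrm{MSE}_N^*+O\Big(\ell^2\sqrt{e^{-\ell}+\ell^{-8}}\Big)P.$$
The coefficient of $P$ is below $\varepsilon$ for a large enough $\ell$ that depends only on $\varepsilon$. ∎

## Appendix B: A smoothing lemma

The proof below adapts the collision argument of the leftover hash lemma [7] to real sums.

**Lemma 10.** *Let $d$ be a random binary vector of length at most $N$ that takes each value with probability at most $p$. Let $a^*$ have independent entries with the triangular density on $[0,2]$, let $\xi\sim\mathcal N(0,1)$, and let $d$, $a^*$ and $\xi$ be independent. For real $g$ and $\Delta$ with $|g|\ge\max(1,|\Delta|)$, put $Y=\xi+g\,a^{*\top}d$. Then the total variation distance between the laws of $(a^*,Y)$ and $(a^*,Y+\Delta)$ is at most*
$$\big(4N|\Delta/g|+2N|g|p\big)^{1/2}+\mathbb P(|\xi|>N).$$

**Proof.** Let $f$ and $f_\Delta$ be the conditional densities of $Y$ and $Y+\Delta$ given $a^*$. Form $Y'$ from an independent copy $(d',\xi')$ and the same $a^*$. Let $\varphi$ be the density of $Y-Y'$, which is symmetric. Then
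$$\mathbb E\|f-f_\Delta\|_2^2=2\varphi(0)-2\varphi(\Delta).$$

Condition on $(d,d')$. The event $d=d'$ has probability at most $p$, and on it the density of $Y-Y'$ is below $1/2$. If $d_i\ne d_i'$ for some $i$, then $Y-Y'$ is the sum of $\pm ga_i^*$ and an independent variable. Its density is then Lipschitz with constant $g^{-2}$. Hence
$$\mathbb E\|f-f_\Delta\|_2^2\le2|\Delta|/g^2+p.$$

If $|\xi|\le N$, both $Y$ and $Y+\Delta$ lie in $[-4N|g|,4N|g|]$. The Cauchy–Schwarz inequality on this interval gives
$$\tfrac12\mathbb E\|f-f_\Delta\|_1\le\tfrac12\Big(8N|g|\big(2|\Delta|/g^2+p\big)\Big)^{1/2}+\mathbb P(|\xi|>N),$$
which is the stated bound. ∎
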